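# The price of locality in noisy binary memories and neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory built from noisy bits, like a deep network built from noisy neurons, keeps information only as long as its update rule keeps correcting errors. We study $n$ bits that flip independently with a fixed probability $\xi\in(0,1/2)$ at every step, with noiseless initial encoding and final decoding. We ask how much relaxation time is lost, as $n\to\infty$, when the rule must be geometrically local. At a storage rate $\epsilon$ below the Shannon capacity, the best global rule has relaxation time $\exp(\Theta(\epsilon^2n))$. We prove that in every dimension the best local rule has relaxation time $\exp(\Theta(\epsilon^3n))$. The upper bound covers every rule whose range is a vanishing fraction of the side of the array. It rests on a strong data processing inequality for codes used just above their noise threshold, which also shows that locality strictly lowers the exponent at every rate between the critical rate and capacity. For a single bit the answer is the opposite: rules of sufficiently large finite range come arbitrarily close to the optimal exponent $\frac12\log\frac1{4\xi(1-\xi)}$, that of global majority vote. Both lower bounds come from a hierarchical error correction scheme on a line that amplifies faults by a factor arbitrarily close to one. The rules we construct are hard-wired, meaning that they may depend on position, time and $n$.

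## I. Introduction

Analog accelerators, biological neurons and small electronic memory cells all make occasional errors. A system made of such parts can hold information for a long time only by correcting it again and again. In a physical device, each correction can consult only nearby parts. This paper is about the cost of that restriction.

The theory of reliable systems with unreliable parts goes back to von Neumann [1] and, for memories, to Taylor [2]. Evans and Schulman [3] used a strong data processing inequality (SDPI) to obtain impossibility results for noisy circuits. Zhou, Zhuang, Mattina and Whatmough [4] carried this method over to layered networks of noisy binary neurons, and to memories, which become layered networks when unrolled in time. For one bit stored in $n$ cells, they placed the best relaxation time between constant multiples of $(4\xi(1-\xi))^{-n/2}$ and $(4\xi(1-\xi))^{-n}$. Their lower bound uses a global majority vote, and their upper bound does not see the update rule. They pointed to local rules as the cheaper alternative and proposed rule-dependent bounds as future work.

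With an unrestricted rule, storage is a cascade of block codes [5]; see also [6]. Local rules have mostly been studied in order to show that long storage is possible under weak noise. Toom's rule keeps a bit for a time exponential in the side length of a square array [7], [8]. Tsirelson's hard-wired rule on a line keeps it for time $\exp(\Omega(n^{\log_32}))$ [9], [10]. Gács [11] built a homogeneous rule on a line, with a very large alphabet and a positive rate. Limitations due to geometry are known for codes with local checks [12] and for certain quantum memories [13]; see also [14]. We know of no earlier result that separates the optimal exponents of local and global classical memories when the range may be arbitrarily large.

In this paper we measure a memory by its exponent $\frac1n\log T$, where $T$ is the relaxation time. Let $E_{\rm glob}(R)$ and $E_{\rm loc}(R)$ be the best exponents of global and local rules at rate $R$, and let $C$ be the capacity of one noisy cell. Our main result is that for every fixed $\xi\in(0,1/2)$,
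$$E_{\rm loc}(R)=\Theta\big((C-R)^3\big),\qquad\text{whereas}\qquad E_{\rm glob}(R)=\Theta\big((C-R)^2\big).$$
The cubic order is that of Forney's concatenated codes [15]. There it is a feature of one construction. Here no local rule can avoid it.

The reason is as follows. Near capacity, a typical large region of the memory must itself hold a good code. Raising the noise in this region by $O(\epsilon)$ for one step, where $\epsilon=C-R$, costs $O(\epsilon^2)$ per cell in log-probability and pushes the code past its threshold. A global rule could repair the region from outside. A local rule cannot, and it has no room to keep the undecoded word either. Our SDPI shows that the next step destroys a constant amount of information per cell. A region of $O(\epsilon n)$ cells therefore suffices to ruin the message.

As a second result, we show that for one bit the price of locality vanishes as the range grows: the optimal exponent is that of majority vote, and finite-range rules approach it. Throughout, the encoder and the final decoder are noiseless and global. As in Tsirelson's work, our constructions vary with position and time. The upper bounds apply in particular to homogeneous cellular automata.

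Section II gives the definitions. Section III proves the SDPI, and Section IV applies it to bound relaxation times from above. Section V develops the error correction scheme, and Section VI uses it for the matching lower bounds. Section VII concludes.

## II. Definitions and notations

Logarithms are natural, and $h$ is the binary entropy function. We fix $\xi\in(0,1/2)$ and write
$$C(s)=\log2-h(s),\qquad C=C(\xi),\qquad s*s'=s(1-s')+s'(1-s),$$
$$D(s)=s\log\frac s\xi+(1-s)\log\frac{1-s}{1-\xi}.$$
We also fix an error level $\delta\in(0,1/2)$, on which none of our exponent bounds depends.

**Definition 1.** A *memory* on $n$ cells consists of an encoder $\{1,\dots,M\}\to\{0,1\}^n$ and a *rule*, which is a sequence of maps $G_t:\{0,1\}^n\to\{0,1\}^n$. A uniform message $W$ is encoded as $X_0$, and
$$Y_t=X_{t-1}\oplus Z_t,\qquad X_t=G_t(Y_t),$$
where all bits of all $Z_t$ are independent Bernoulli$(\xi)$. The memory has *rate* $R$ if $M\ge e^{nR}$. Its *relaxation time* $T$ is the largest $t$ at which $W$ can be decoded from $X_t$ with error probability at most $\delta$.

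A simply layered network of $\xi$-noisy binary neurons of width $n$, as in [4], is the case in which each bit of $G_t$ is a threshold function. Then $T$ is the depth to which the network can carry the message.

**Definition 2.** Let the cells form an array $\{1,\dots,L\}^d$, with free or periodic boundary, so that $n=L^d$. A rule has *range* $r$ if each bit of $G_t(y)$ depends only on the bits of $y$ within $\ell_\infty$-distance $r$. For fixed $d$, let $E_{\rm glob}(R)$ be the supremum of $\limsup\frac1n\log T$ over sequences of memories of rate $R$ with $L\to\infty$. Let $E_{\rm loc}(R)$ be the same supremum over sequences with $r=o(L)$.

We use the following classical facts about the binary symmetric channel BSC$(\xi)$ [16]. For $0<R<C$, the sphere-packing exponent is $E_{\rm sp}(R)=D(f)$, where $f\in(\xi,1/2)$ solves $C(f)=R$. There are block codes of length $m$, rate $R$ and maximal error probability at most $e^{-mE_{\rm r}(R)+o(m)}$, where $E_{\rm r}$ is the random coding exponent. It equals $E_{\rm sp}$ for $R\ge R_{\rm cr}$, where $R_{\rm cr}<C$ is the critical rate. Both exponents lie between positive multiples of $(C-R)^2$, with constants depending on $\xi$. Decoding and re-encoding at every step gives
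$$E_{\rm glob}(R)\ge E_{\rm r}(R).\tag{1}$$

## III. A strong data processing inequality for codes above their threshold

Let $X$ be any random word in $\{0,1\}^m$, and let $Y=Y^s$ be the result of sending it through BSC$(s)$, where $0<s<1/2$. Write $Y_{-i}$ for $Y$ without its $i$th bit, and set
$$\beta_i=\mathbb E\big[(-1)^{X_i}\mid Y_{-i}\big],\qquad \mu(s)=\frac1m\sum_{i=1}^m\mathbb E\beta_i^2 .$$
Thus $\mu(s)$ measures how well an input bit can be predicted from the other output bits. Put $\bar h(t)=h(\min(t,1/2))$ and $\omega(t)=t+\bar h(\sqrt t)$. The function $\omega$ is continuous and increasing, with $\omega(0)=0$.

**Theorem 1 (SDPI above the threshold).** *If $X\to Y\to U$ is a Markov chain and $I(Y;U)\le mC$, then*
$$I(X;U)\le m\big[C(s*\xi)+\omega(\mu(s))\big].$$

The hypothesis holds whenever $U$ is obtained by processing $Y$ and writing the result into at most $m$ noisy cells. The quantity $C(s*\xi)$ is the capacity of the two channels in series. So when $\mu(s)$ is small, no processing does much better than leaving the bits alone.

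*Proof.* Write $\mu=\mu(s)$ and $V_i=(U,Y_1,\dots,Y_{i-1})$. The chain rule gives $I(Y;U)\le\sum_iI(Y_i;V_i)$. Since the channel is memoryless,
$$I(Y;U\mid X)=\sum_i\big[H(Y_i\mid X_i)-H(Y_i\mid X,V_i)\big]\ge\sum_iI(Y_i;V_i\mid X_i).$$
Also $I(X;U)=I(Y;U)-I(Y;U\mid X)$ and $I(Y_i;V_i)\le I(X_i;V_i)+I(Y_i;V_i\mid X_i)$. Hence
$$I(X;U)\le\sum_iI(X_i;V_i)\le\sum_i\big[\log2-H(X_i\mid V_i)\big].\tag{2}$$

Next we show that the backward channel from $Y_i$ to $X_i$ is close to BSC$(s)$. With $\theta=1-2s$ and $y_i=(-1)^{Y_i}$, Bayes' rule gives
$$\Big|\mathbb E\big[(-1)^{X_i}\mid Y\big]-\theta y_i\Big|=\left|\frac{\beta_i+\theta y_i}{1+\theta\beta_iy_i}-\theta y_i\right|=\frac{(1-\theta^2)|\beta_i|}{1+\theta\beta_iy_i}\le2|\beta_i|.$$
Let $\pi_i=\Pr[Y_i=1\mid V_i]$. Since $X_i\to Y\to V_i$ is a Markov chain,
$$\mathbb E\big|\Pr[X_i=1\mid V_i]-s*\pi_i\big|\le\mathbb E|\beta_i|.$$
We have $|h(a)-h(b)|\le\bar h(|a-b|)$, and $\bar h$ is concave and nondecreasing. Jensen's inequality therefore gives
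$$\frac1m\sum_iH(X_i\mid V_i)\ge\frac1m\sum_i\mathbb Eh(s*\pi_i)-\bar h(\sqrt\mu).\tag{3}$$

From $\log2-h((1-v)/2)\le v^2$ we get $H(Y)\ge\sum_iH(Y_i\mid Y_{-i})\ge m(\log2-\mu)$. Consequently
$$\frac1m\sum_i\mathbb Eh(\pi_i)=\frac{H(Y)-I(Y;U)}m\ge h(\xi)-\mu .$$
Mrs. Gerber's lemma [17] states that $F(t)=h(s*h^{-1}(t))$ is convex on $[0,\log2]$, where $h^{-1}$ takes values in $[0,1/2]$. The function $F$ is increasing. Its slope is at most one, because $F(t)\ge t$ with equality at $t=\log2$. The average on the right of (3) is therefore at least $F(h(\xi))-\mu=h(s*\xi)-\mu$. Substituting into (2) proves the theorem. ∎

For uniform independent bits $X_i$, Theorem 1 is a classical consequence of Mrs. Gerber's lemma. We need it for codewords, which are far from independent. The next lemma says that $\mu$ becomes small for a good code soon after the noise passes its threshold. This phenomenon is known from work on extrinsic information and the area theorem [18], [19].

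**Lemma 1.** *For $0<s_0<s_1<1/2$ there is $s\in(s_0,s_1)$ with*
$$\mu(s)\le\frac{\log2-H(Y^{s_0})/m}{2(1-2s_1)(s_1-s_0)}.$$

*Proof.* Give each coordinate its own flip probability. In $H(Y)=H(Y_{-i})+\mathbb Eh((1-\theta\beta_i)/2)$, only $\theta$ depends on the $i$th of these. Summing the partial derivatives,
$$\frac{d}{ds}H(Y^s)=\sum_i\mathbb E\big[2\beta_i\operatorname{artanh}(\theta\beta_i)\big]\ge2(1-2s)\,m\mu(s).$$
Now use the mean value theorem and $H(Y^{s_1})\le m\log2$. ∎

## IV. Application to the relaxation time of local rules

In this section we turn Theorem 1 into an upper bound valid for all local rules.

**Theorem 2 (The price of locality).** *For every $\xi\in(0,1/2)$ there is $c_2>0$ such that, in every dimension and for all $0<R<C$,*
$$E_{\rm loc}(R)\le c_2(C-R)^3 .$$
*Moreover $E_{\rm glob}(R)\le E_{\rm sp}(R)$ and $E_{\rm loc}(R)<E_{\rm sp}(R)$. In particular, by (1),*
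$$E_{\rm loc}(R)<E_{\rm glob}(R)=E_{\rm sp}(R)\qquad\text{for }R_{\rm cr}\le R<C.$$

We first show that a long-lived memory contains a very reliable code for two consecutive steps.

**Lemma 2.** *Suppose a memory has $M$ messages and relaxation time $T\ge2$. Then there are a time $t$, a set $\mathcal M$ of at least $M/8$ messages, distinct words $x_w$ for $w\in\mathcal M$, and lists $\mathcal L(u)$ of at most eight messages, such that*
$$\Pr\big[w\notin\mathcal L(Y_{t+2})\mid X_t=x_w\big]\le768\,n/T\qquad\text{for all }w\in\mathcal M.$$

*Proof.* The sequence $I(W;X_t)$ is nonincreasing and lies in $[0,n]$. So for some $t\le T-2$ it drops by at most $3n/T$ between $t$ and $t+2$. With $X=X_t$ and $U=Y_{t+2}$,
$$\mathbb E\,\mathrm{KL}\big(P_{W|X}\,\|\,P_{W|U}\big)=I(W;X)-I(W;U)\le3n/T.$$
Let $w(x)$ be a most likely message given $X=x$, and call $x$ *sharp* if the posterior probability of $w(x)$ is at least $1/4$. Since $t\le T$, we have $\Pr[W=w(X)]\ge1/2$. Hence $\Pr[W=w(X),\ X\text{ sharp}]\ge1/4$.

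Let $\mathcal L(u)=\{w:P_{W|U}(w|u)\ge1/8\}$ and $e(x)=\Pr[w(x)\notin\mathcal L(U)\mid X=x]$. If $X$ is sharp and $w(X)\notin\mathcal L(U)$, the divergence above is at least $1/32$ by Pinsker's inequality. This event thus has probability at most $96n/T$. By Markov's inequality, $\Pr[X\text{ sharp},\ e(X)>768n/T]\le1/8$. So with probability at least $1/8$ we have both $W=w(X)$ and $e(X)\le768n/T$. As $W$ is uniform, at least $M/8$ messages occur in this way. ∎

**Proposition 1 (A noisy slab).** *Let $\xi\le s_0<s_1<1/2$ and $\xi\le s_2<1/2$. Let $\alpha=1/J$ for an integer $J\ge2$.*

*(i) If $E_{\rm glob}(R)>D(s_0)$, then $R\le C(s_0)$.*

*(ii) If $E_{\rm loc}(R)>\max\{D(s_0),\ \alpha D(s_1)+(1-\alpha)D(s_2)\}$, then*
$$R\le\alpha\big[C(s_0*\xi)+\omega(\mu_0)\big]+(1-\alpha)C(s_2),\qquad \mu_0=\frac{C(s_0)-R}{2(1-2s_1)(s_1-s_0)}.\tag{4}$$

*Proof.* Take a sequence of memories with $T\ge e^{nE}$, where $E$ exceeds the stated bound. Apply Lemma 2. Now let $W$ be uniform on $\mathcal M$, and put
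$$X=x_W,\qquad Y=X\oplus Z,\qquad U=G_{t+1}(Y)\oplus Z'.$$
The bits of $Z'$ remain Bernoulli$(\xi)$. We give the bits of $Z$ parameters $\sigma_i\in[\xi,1/2]$, subject to $\frac1n\sum_iD(\sigma_i)\le E-\gamma$ for some fixed $\gamma>0$.

By Chebyshev's inequality, the log-likelihood ratio of this noise to the original noise is at most $n(E-\gamma/2)$ with probability $1-o(1)$. The list therefore misses $W$ with probability at most $o(1)+768ne^{-\gamma n/2}=o(1)$. Fano's inequality for lists yields
$$I(W;U)\ge nR-o(n).\tag{5}$$

First take all $\sigma_i=s_0$. Then $H(Y^{s_0})=I(W;Y)+nh(s_0)$, and (5) gives
$$n\log2-H(Y^{s_0})\le n\big(C(s_0)-R\big)+o(n).\tag{6}$$
The left side is nonnegative, which proves (i).

For (ii), cut the array along one axis into $J$ slabs of $\alpha n+o(n)$ cells each. By (6) and subadditivity of entropy, some slab $A$ satisfies
$$\log2-H(Y_A^{s_0})/|A|\le C(s_0)-R+o(1).$$
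Lemma 1, applied to the word $X_A$, gives $s\in(s_0,s_1)$ with $\mu(s)\le\mu_0+o(1)$.

Now take $\sigma_i=s$ on $A$ and $\sigma_i=s_2$ on its complement $B$. Since $D(s)\le D(s_1)$, (5) holds. Let $U_A$ consist of the bits of $U$ at cells whose whole $r$-neighborhood lies in $A$, and define $U_B$ likewise. Only $O(rL^{d-1})=o(n)$ bits are left over. Given $W$, the words $U_A$ and $U_B$ are independent, so
$$I(W;U)\le I(X_A;U_A)+I(X_B;U_B)+o(n).$$
By locality, $X_A\to Y_A\to U_A$ and $X_B\to Y_B\to U_B$ are Markov chains. The second term is therefore at most $|B|C(s_2)$. Since $I(Y_A;U_A)\le|A|C$, Theorem 1 bounds the first term by $|A|[C(s_0*\xi)+\omega(\mu_0)+o(1)]$. Together with (5), this proves (4). ∎

*Proof of Theorem 2.* Let $C(f)=R$. Part (i), with $s_0$ decreasing to $f$, gives $E_{\rm glob}(R)\le D(f)=E_{\rm sp}(R)$.

For the cubic bound, put $\epsilon=C-R$ and $\Gamma=C-C(\xi*\xi)>0$. Fix $K=K(\xi)$ such that $\omega\big(1/((1-2\xi)K)\big)\le\Gamma/2$. Take
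$$s_0=s_2=\xi,\qquad s_1=\xi+K\epsilon,\qquad J=\lfloor\Gamma/(3\epsilon)\rfloor .$$
If $\epsilon$ is below a constant depending on $\xi$, then $J\ge2$ and $\mu_0\le1/((1-2\xi)K)$. The right side of (4) is then at most $C-\alpha\Gamma/2\le C-3\epsilon/2<R$. So the hypothesis of (ii) fails, and
$$E_{\rm loc}(R)\le\alpha D(\xi+K\epsilon)\le\frac{6\epsilon}{\Gamma}\cdot\frac{K^2\epsilon^2}{\xi(1-\xi)}.$$
For the remaining values of $\epsilon$, use $E_{\rm loc}(R)\le D(1/2)$ and enlarge $c_2$.

For the strict inequality, take $J=2$. Since $C(f*\xi)<R$, we can fix $s_2\in(\xi,f)$ with $C(f*\xi)+C(s_2)<2R$. Let $s_0=f-\gamma^2$ and $s_1=f+\gamma$, so that $\mu_0=O(\gamma)$. For small $\gamma>0$, (4) is false and both terms of the maximum in (ii) are less than $D(f)$. Hence $E_{\rm loc}(R)<D(f)$. ∎

## V. Error correction on a line without amplification of faults

We now turn to constructions. We use a hierarchy of simulations, an idea of Tsirelson [9] and Gács [11]. As in [11], [14], the redundancy is summable over the levels. The difficulty is that a level of such a hierarchy normally turns a partly damaged block into a wholly wrong one, which loses at least a constant factor in the exponent at every level.

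Our blocks behave differently. A block corrects a few errors. If it sees more, it accepts the damaged data as they stand and leaves the repair to higher levels. Its controller may write only to a few prescribed cells at a time, so the damage done by a failed controller is much smaller than the number of faults needed to make it fail.

Let $\Sigma$ be the vertex set of a connected graph with $q\ge2$ vertices. Let $\Delta$ be the graph distance, summed over coordinates for words. We will use complete graphs and paths.

**Definition 3.** A *program* acts on a line of cells with values in $\Sigma$. Each step $G_t$ applies *gates* $\Sigma^2\to\Sigma^2$ to disjoint pairs of adjacent cells and leaves the other cells unchanged. A *run* from $x_0$ is a sequence of words $y_t$ and $x_t=G_t(y_t)$. Its *fault* at $(t,i)$ is $\phi(t,i)=\Delta(x_{t-1}(i),y_t(i))$, and $\phi(\mathcal U)$ is the total fault on a set $\mathcal U$ of space-time points. A random run is *$(\lambda,p)$-tame* if
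$$\mathbb Ee^{\lambda\phi(\mathcal U)}\le e^{p|\mathcal U|}\qquad\text{for every finite }\mathcal U.$$

A gate on two distant cells is carried out by swapping one next to the other and back. We let the name of a cell travel with it under these swaps. Each fault is then a fault of the same size on exactly one named cell, under a correspondence fixed in advance. We may thus describe programs by gates on arbitrary pairs of named cells, at a polynomial cost in time.

A *call* is a sequence of gates that computes a function of some source cells. It copies each source once into *scratch cells*, does all its work there, and never uses their earlier contents. It then either writes its result into prescribed cells or *nudges* one prescribed cell. A nudge moves the value of the cell one edge along a shortest path towards the result, and does nothing if the two are equal. A call is *clean* if its scratch cells have no fault while it runs.

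A family of codes $\mathcal C\subseteq\Sigma^N$ is *easy, with radius $k$ and scratch size $S\le N$*, if the following holds. For each $i$ there is a call with $S$ scratch cells and $N^{O(1)}$ gates that reads a word $y$ and returns $x_i$ whenever $x\in\mathcal C$ and $\Delta(x,y)<k$.

**Theorem 3 (Maintaining a code on a line).** *For every $\Sigma$, $\eta\in(0,1/2)$ and $\lambda_0>0$ there is $p_0>0$ with the following property. For every easy family and all large $N$, there are a program on at most $(1+\eta)(N+S)$ cells, an encoding of $\mathcal C$ and a decoder for each time $t$. In every $(\lambda,p_0)$-tame run from an encoded codeword, with $\lambda\ge\lambda_0$, the decoder recovers the codeword from the configuration at time $t$ except with probability at most*
$$2(t+9)\,e^{-(1-\eta)\lambda k}.$$

The proof needs two lemmas.

**Lemma 3.** *Suppose a cell undergoes faults of total size $f_1$ and at least $2q$ nudges, all but at most $f_2$ of them towards $v$, and is not otherwise changed. Then its final distance from $v$ is at most $f=f_1+f_2$.*

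*Proof.* A nudge towards $v$ never increases the distance, and any other nudge increases it by at most one. This settles the case in which the cell equals $v$ at some moment. Otherwise each nudge towards $v$ lowers the distance, which ends at most $(q-1)+f-(2q-f_2)\le2f-q$. This is at most $f$ when $f\le q$. When $f>q$ the claim is trivial. ∎

The second lemma describes one level of the hierarchy. Its proof is in Appendix A.

**Lemma 4.** *There is $c=c(\Sigma)$ such that the following holds for every integer $\rho\ge c$. Let $\Pi'$ be a program, padded with idle cells and cut into blocks of $\rho^7$ cells. There is a program $\Pi$ which has, for each block, the same $\rho^7$ data cells and at most $c\rho^6$ further cells. It spends a cycle of fixed length, at least two, on each step of $\Pi'$. A box $(b,\tau)$, formed by block $b$ and cycle $\tau$, contains at most $\rho^c$ space-time points of $\Pi$.*

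*Each initial word of $\Pi'$ has an encoding such that every run of $\Pi$ from this encoding determines a run of $\Pi'$ from that word. Let $\phi$ and $\phi'$ be their faults. For a set $\mathcal H$ of boxes, let $\mathcal H^+$ consist of the boxes $(b',\tau')$ with $|b'-b|\le1$ and $\tau-3\le\tau'\le\tau$ for some $(b,\tau)\in\mathcal H$. Then:*

*(a) $\phi'(\mathcal H)\le(1+c/\rho)\,\phi(\mathcal H^+)$ for every $\mathcal H$.*

*(b) If a box $B$ has $\phi(\{B\}^+)\le\rho$, then $\phi'(B)=0$.*

*(c) If $\phi(\{B\}^+)=0$, then at the end of $B$ its data cells agree with the run of $\Pi'$.*

*If $q=2$, every output of every gate of $\Pi$ can be taken to be a threshold function.*

*Proof of Theorem 3.* We construct a top program, place a hierarchy below it, and then decode.

*The top program.* It has $N$ cells holding the codeword $x$, and $S$ scratch cells. It repeats a *sweep*: for each $i$ in turn, $2q$ calls decode the $i$th symbol and nudge cell $i$ towards it.

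Suppose that every two consecutive sweeps have total fault less than $k$. We claim that every clean call returns the correct symbol. Assume this for all earlier calls. By Lemma 3, when the present call reads cell $j$, its distance from $x_j$ is at most the fault on that cell plus the number of unclean calls aimed at it, counted over the present and previous sweeps. In the first sweep this holds because the cell starts at $x_j$. The sum over $j$ is less than $k$, which proves the claim. In particular, a sweep without faults then restores $x$ exactly.

*The hierarchy.* Put $\rho_j=\rho_0^{2^j}$, and let $J$ be least with $\rho_J\ge(\log N)^4$. Call the top program $\Pi_{J+1}$, and obtain $\Pi_j$ from $\Pi_{j+1}$ by Lemma 4 with $\rho=\rho_j$. Our program is $\Pi_0$. Choose $\rho_0\ge c$ so large that
$$\prod_{j\ge0}\Big(1+\frac c{\rho_j}\Big)\le1+\frac\eta2,\qquad\prod_{j\ge0}\frac{1-\rho_j^{-1/2}}{1+c/\rho_j}\ge1-\eta,\qquad12\rho_{j+1}^c\,e^{1-\lambda_0\sqrt{\rho_j}/24}\le1\ \text{ for all }j.$$
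Set $p_0=1/(12\rho_0^c)$. Padding adds only $(\log N)^{O(1)}$ cells, so the size bound holds.

Consider one level, and suppose the run of $\Pi$ is $(\lambda,p)$-tame with $12p\rho^c\le1$. We claim that the run of $\Pi'$ is $(\lambda',p')$-tame, where
$$\lambda'=\lambda\,\frac{1-\rho^{-1/2}}{1+c/\rho},\qquad p'=e^{1-\lambda\sqrt\rho/12}.$$
Given a set $\mathcal U$ of points of $\Pi'$, let $\mathcal B$ be the set of boxes meeting it. Let $\mathcal H\subseteq\mathcal B$ consist of those with $\phi'>0$. A box belongs to $\{B\}^+$ for at most twelve boxes $B$, so (b) gives $\phi(\mathcal H^+)\ge\rho|\mathcal H|/12$. With (a), this yields
$$\lambda'\phi'(\mathcal U)\le\lambda\phi(\mathcal H^+)-\lambda\sqrt\rho\,|\mathcal H|/12 .$$
For each fixed $\mathcal H$, tameness gives $\mathbb Ee^{\lambda\phi(\mathcal H^+)}\le e^{|\mathcal H|}$. Summing over the possible values of $\mathcal H$,
$$\mathbb Ee^{\lambda'\phi'(\mathcal U)}\le\sum_{\mathcal H\subseteq\mathcal B}(p')^{|\mathcal H|}\le e^{p'|\mathcal U|},$$
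as claimed. By induction, the run of the top program is $((1-\eta)\lambda,p)$-tame with $p\le e^{1-\lambda_0(\log N)^2/24}$. Two sweeps contain $N^{O(1)}$ points. For large $N$, their total fault therefore reaches $k$ with probability at most $2e^{-(1-\eta)\lambda k}$.

*The decoder.* Given the configuration at time $t$, continue $\Pi_0$ without faults. The modified run is still tame. If the faults at one level vanish after step $t'$, then by (b) those at the next level vanish after step $t'/2+4$. So the top program has no fault after step $t+8$, and at most $t+9$ pairs of consecutive sweeps contain a fault. If each has total fault less than $k$, the top program returns to $x$. By (c), applied at every level, $x$ can then be read from the cells of $\Pi_0$ at a fixed later time. A union bound completes the proof. ∎

## VI. Application to fault-tolerant memories and noisy neural networks

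To run a program on noisy bits, we store each group of $u$ consecutive symbols in $m$ bits by an inner code. At every step the rule decodes the groups, applies one step of the program and re-encodes. This rule has range at most $2m$. In dimension $d$, we lay the line along a Hamiltonian path of the array.

Suppose that, whatever is stored in a group, the distance $\Delta$ between its stored and decoded contents satisfies
$$\mathbb Ee^{\lambda\Delta}\le1+p_0.\tag{7}$$
The noise in different groups and steps is independent, and a set $\mathcal U$ meets at most $|\mathcal U|$ pairs of a group and a step. Successive conditioning therefore shows that the run is $(\lambda,p_0)$-tame.

**Theorem 4 (The cubic law).** *For every $\xi\in(0,1/2)$ there is $c_1>0$ with the following property. For each $0<R<C$ there is a finite range $r$ such that, in every dimension and for all large $n$, some memory of rate $R$ and range $r$, with a rule depending on position and time, has*
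$$T\ge\exp\big(c_1(C-R)^3n\big).$$
*Together with Theorem 2,*
$$c_1(C-R)^3\le E_{\rm loc}(R)\le c_2(C-R)^3 .$$

We need an easy code whose radius is proportional to its redundancy. The following lemma is proved in Appendix B.

**Lemma 5.** *For every $\gamma\in(0,1/2)$ there are a complete graph $\Sigma$ and an easy family with $|\mathcal C|\ge q^{(1-\gamma)N}$, scratch size $\gamma N+O(1)$ and radius $k=\lfloor2^{-20}\gamma N\rfloor$.*

*Proof of Theorem 4.* Put $\epsilon=C-R$ and $\gamma=\eta=\epsilon/16$, and take the code of Lemma 5. Let $u=\lfloor(C-\epsilon/4)m/\log q\rfloor$. By the random coding bound, there is $c_0=c_0(\xi)>0$ such that for all large $m$ some inner code has maximal error probability at most $e^{-c_0\epsilon^2m}$. Set
$$\lambda=\frac{c_0\epsilon^2m}{2u}\ \ge\ \lambda_0:=\frac{c_0\epsilon^2}2.$$
The number $p_0$ in Theorem 3 does not depend on $m$. Since $\Delta\le u$, we have $\mathbb Ee^{\lambda\Delta}\le1+e^{-c_0\epsilon^2m/2}$. Fix $m$ so large that (7) holds and $u\log q\ge(C-\epsilon/2)m$.

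A program with $N=(1-o(1))(1+\gamma)^{-2}nu/m$ fits into $n$ bits. Its rate is at least $(1-3\gamma)(C-\epsilon/2)-o(1)$, which exceeds $R$ for large $n$. The exponent in Theorem 3 satisfies
$$(1-\eta)\lambda k\ge2^{-26}c_0\epsilon^3n .$$
The theorem follows with $c_1=2^{-27}c_0$. ∎

We next consider a single bit. Here we use the fact that Theorem 3 loses almost nothing in either space or exponent. Put
$$E_1=\frac12\log\frac1{4\xi(1-\xi)} .$$

**Theorem 5 (The exact exponent for one bit).** *Let $M=2$ and $\xi\in(0,1/2)$. Every memory has $T=O(ne^{nE_1})$. For every $E<E_1$ there is a finite range $r$ such that, in every dimension and for all large $n$, some memory of range $r$, with a rule depending on position and time, has $T\ge e^{nE}$.*

The first statement is a standard application of Dobrushin's contraction argument [20]. It closes the factor of two left in [4]. The new part is the second statement.

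*Proof.* Take two words at Hamming distance $j\le n$. Their noisy versions can be coupled to coincide with probability at least
$$\binom j{\lfloor j/2\rfloor}\xi^{\lceil j/2\rceil}(1-\xi)^{\lfloor j/2\rfloor}\ge\frac{\sqrt\xi}{n+1}\,e^{-nE_1}=:\kappa .$$
The total variation distance between the two laws of $X_t$ is thus at most $(1-\kappa)^t$. Decoding requires it to be at least $1-2\delta$. This gives the upper bound.

For the lower bound, let $\Sigma$ be the path $\{0,\dots,q-1\}$, with $q$ a power of two. Intermediate symbols play the role of confidence levels, as in generalized minimum distance decoding [15]. The code $\{0^N,(q-1)^N\}$ is easy, with radius $k=(q-1)N/2$ and scratch size $O(\log N)$, since it is decoded by adding the symbols.

For the inner code, take $u=1$ and let $b$ be a multiple of $q$. Encode $a\in\Sigma$ as $1^{ab}0^{(q-1-a)b}$, followed by the $a$th word of the Hadamard code of length $q$ with each bit repeated $2b/q$ times. The length is $m=(q+1)b$. The Hamming distance between the words for $a\ne a'$ is $d_{aa'}=(|a-a'|+1)b$, and $d_{aa}=0$. Let $P_a$ be the law of the noisy word, and define
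$$\kappa_a(y)=\max_{a'}\Big[d_{aa'}E_1+\frac12\log\frac{P_{a'}(y)}{P_a(y)}\Big]\ge0 .$$
Since $\sum_y\sqrt{P_a(y)P_{a'}(y)}=e^{-d_{aa'}E_1}$, we have $\mathbb E_{P_a}e^{\kappa_a}\le q$. Also $\kappa_a+\kappa_{a'}\ge2d_{aa'}E_1$.

The integers $r_a=\lfloor\kappa_a/(2bE_1)\rfloor$ therefore satisfy $r_a+r_{a'}\ge|a-a'|$, with the Hadamard part paying for the rounding. The intervals $[a-r_a,a+r_a]\cap\Sigma$ meet pairwise, so they have a common point. We decode $y$ to such a point. If $a$ was stored, the error satisfies $2bE_1\Delta\le\kappa_a$. With $\lambda=2(1-\eta)bE_1$, it follows that
$$\mathbb Ee^{\lambda\Delta}\le1+qe^{-2\eta bE_1}.$$

Apply Theorem 3 with $\lambda_0=1$, and fix $b$ so large that $\lambda\ge1$ and (7) holds. We can take $N=(1-o(1))n/((1+\eta)m)$, which gives
$$(1-\eta)\lambda k=(1-o(1))\,\frac{(1-\eta)^2}{1+\eta}\cdot\frac{q-1}{q+1}\,E_1n .$$
For small $\eta$ and large $q$, the coefficient of $n$ exceeds $E$. ∎

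The rules above use general Boolean functions of a neighborhood. Under weak noise, neurons with two synapses suffice.

**Corollary 1 (Nearest-neighbor noisy neurons).** *For every $\eta>0$, all sufficiently small $\xi$ and all large $n$, there is a simply layered network of $\xi$-noisy binary neurons of width $n$ from which an encoded bit can still be decoded at depth $\xi^{-(1-\eta)n/2}$. Each layer lies on a line, and each neuron reads only its own position and one adjacent position in the previous layer. No network of width $n$ reaches depth $\xi^{-n/2}$ for large $n$.*

*Proof.* Use Theorem 3 with $q=2$, the repetition code, $\lambda_0=1$ and a small parameter $\eta'$ in place of $\eta$. Use no inner code. Then (7) holds with $\lambda=\log(p_0/\xi)$, and the exponent per cell tends to $\frac{1-\eta'}{2(1+\eta')}\log(p_0/\xi)$. This exceeds $\frac{1-\eta}2\log(1/\xi)$ when $\eta'$ and then $\xi$ are small. By Lemma 4, all gates consist of threshold functions. The last statement follows from Theorem 5, since $E_1<\frac12\log(1/\xi)$. ∎

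## VII. Conclusion

The effect of locality on a noisy memory depends on how full the memory is. For one bit, hard-wired rules of finite range approach the optimal exponent at every noise level below $1/2$. At and above the critical rate, local rules are strictly worse than global ones. Near capacity, locality changes the exponent from the square of the gap to its cube. The same upper bounds limit the depth of locally connected noisy binary networks of constant width.

Several questions remain. We have not determined the constant in the cubic law, or $E_{\rm loc}(R)$ at any fixed rate in $(0,C)$. We do not know whether locality has a price at every positive rate below $R_{\rm cr}$. Finally, we have not shown that the exponents of Theorems 4 and 5 can be reached by a binary rule that is the same at all positions and times.

## Appendix A: Proof of Lemma 4

Put $\ell=\rho^7$ and $K=\rho^2$. Implied constants depend only on $\Sigma$.

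**Checksums.** Identify $\Sigma$ with $\mathbb Z_q$ in any way. Choose a prime $P\in(24K,48K]$. Following the design of Kautz and Singleton [21], assign distinct polynomials $f_i$ of degree at most three over $\mathbb F_P$ to the $\ell$ cells of a block. Define the linear checksum
$$(\chi x)_{a,a'}=\sum_{i:f_i(a)=a'}x_i\pmod q,\qquad a,a'\in\mathbb F_P .$$
For an array $\sigma$ of this shape, let $e_i(\sigma)$ be the most frequent of the $P$ entries $\sigma_{a,f_i(a)}$. Ties are always broken in a fixed way. Two of the polynomials agree in at most three points, and $12K<P/2$. Hence $e(\chi v)=v$ whenever $v$ has at most $4K$ nonzero entries.

Define $\mathrm{Dec}(y,\sigma)=y-e(\chi y-\sigma)$ if $e(\chi y-\sigma)$ has at most $\rho$ nonzero entries, and $\mathrm{Dec}(y,\sigma)=y$ otherwise. This map never changes more than $\rho$ cells of $y$. If $x$ and $y$ differ in at most $4K$ cells, then
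$$\mathrm{Dec}(y,\chi x)=\begin{cases}x&\text{if they differ in at most }\rho\text{ cells},\\ y&\text{otherwise}.\end{cases}\tag{8}$$

**The register.** Each block has its own scratch cells and a register of $O(P^2)$ symbols. The register is kept in one of two banks, each holding $2(q+1)K$ copies. An *update* makes one call for each copy in the idle bank. The call reads the current bank, takes the most frequent symbol in each coordinate, applies a prescribed function and writes the result to its copy. Afterwards the banks exchange roles.

Suppose the block suffers total fault less than $2K$ from the start of an update until a clean call has read the bank so written. Then in each coordinate, that call obtains a symbol written by a clean call. Indeed, fewer than $2K$ copies were written by unclean calls or hit afterwards. Among the other copies, which number more than $2qK$, some symbol occurs more than $2K$ times.

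To *settle* is to perform $K$ updates with the identity function. If the total fault during them is less than $K$, one of them is free of faults and writes identical copies, whatever the earlier contents were. From then on, as long as the fault bound of the preceding paragraph holds, all clean calls of an update write the same word. We call this word the *state*. Further updates apply their functions to the state. Waiting for one undisturbed phase is a standard device in Byzantine agreement [22].

To *read* a data cell, perform an update whose calls also copy that cell into one coordinate of the register, and then settle. Under the same fault bounds, the other coordinates of the state are preserved. The chosen coordinate ends with a value that the cell really had during the reading.

**The schedule.** A cycle consists of $\ell$ *rounds*. Each round has, in each block, a set $I$ of at most four *active* cells, and each cell is active exactly once per cycle. In the first round, the active cells are the two end cells of the block, together with any cells of the block that share a gate with them in the simulated step. Each remaining gate, and each remaining idle cell, gets a round of its own. The two cells of every gate are thus active in the same round. A round has five stages.

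1. Settle. Let $\sigma$ be the checksum held in the state.
2. Read all data cells in turn, obtaining a word $y$. Accumulate $\chi y$, and retain $y_i$ for $i\in I$.
3. For $\hat x=\mathrm{Dec}(y,\sigma)$, compute $\chi\hat x$ and the symbols $\hat x_i$ for $i\in I$.
4. Apply the gates of this round to $\hat x$, obtaining $x$. This is one update, whose calls also read the current banks of the adjacent blocks. Store $\chi x$ as the new checksum, and store $x_i$ for $i\in I$.
5. For each $i\in I$, make $2q$ calls that read the current bank and nudge data cell $i$ towards $x_i$.

The words $y$, $\hat x$ and $x$ are never stored in full. In stage 3, the entries of $e(\chi y-\sigma)$ are generated one at a time. The banks and scratch cells therefore take $O(KP^2)=O(\rho^6)$ cells, and a cycle takes $\rho^{O(1)}$ gates per block.

All blocks follow a common timetable, padded with idle steps. They take turns according to their index modulo three, one gate at a time, so their swaps do not interfere. Initially the data cells hold the initial word of $\Pi'$, and all copies of each register hold the corresponding checksum. For $q=2$, swaps, copies, constants, NOT and AND suffice, and a nudge is a copy. These are threshold functions.

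**The simulated run.** Number the rounds consecutively. A block is *calm* in round $u$ if its total fault in that round is less than $K$. For a calm block, let $y^u$ and $\hat x^u$ be the words of stages 2 and 3. For any other block, define both to be the contents of its data cells at the start of the round. On the whole line, let $x^u$ be obtained from $\hat x^u$ by the gates of round $u$. Let $x^0$ be the initial word, and regard all blocks as calm in round $0$.

If cell $i$ is active in round $u$ of cycle $\tau$, put $y'_\tau(i)=\hat x^u_i$ and $x'_\tau(i)=x^u_i$. This defines a run of $\Pi'$.

Call round $u$ *regular* for a block if that block and its neighbors are calm in rounds $u-1$ and $u$. In a regular round, stage 1 yields $\sigma=\chi x^{u-1}$, and all clean calls of stage 5 nudge towards $x^u_i$. Moreover, $y^u$ can differ from $x^{u-1}$ only at cells that were changed by Dec in round $u-1$, were active in round $u-1$, or had a fault in one of the two rounds. There are at most $\rho+4+2K\le4K$ such cells. By (8), $\hat x^u$ is either $x^{u-1}$ or $y^u$ on this block.

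**Charging the faults.** Let $a_u(i)$ be the fault on data cell $i$ in stages 1–4 of round $u$. Let $b_u(i)$ be its fault in stage 5, plus the number of unclean calls that nudge it there. If the round is not regular for its block, add $2q$ to $a_u(i)$ whenever $\hat x^u_i\ne y^u_i$, and add $q$ to $b_u(i)$ whenever $i$ is active. The total charge $\sum_i(a_u(i)+b_u(i))$ of a block is at most its fault in the round, plus $(2\rho+4)q$ if the round is not regular.

Let $\bar z^u$ and $z^u$ be the contents of the data cells after stages 4 and 5. Put $\psi_u(i)=\Delta(x^u_i,z^u_i)$, with $\psi_0=0$. We claim that
$$\Delta(x^{u-1}_i,\hat x^u_i)+\Delta(\hat x^u_i,\bar z^u_i)\le\psi_{u-1}(i)+a_u(i).\tag{9}$$
If $\hat x^u_i=x^{u-1}_i$, this is the triangle inequality. If $\hat x^u_i=y^u_i$, it holds because the cell took the value $y^u_i$ on its way from $z^{u-1}_i$ to $\bar z^u_i$. Any other case occurs only in a round that is not regular, and is covered by the added $2q$. We also have
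$$\psi_u(i)\le\begin{cases}b_u(i)&\text{if }i\text{ is active in round }u,\\ \Delta(\hat x^u_i,\bar z^u_i)+b_u(i)&\text{otherwise}.\end{cases}\tag{10}$$
The first line follows from Lemma 3, or from the added $q$. The second holds because $x^u_i=\hat x^u_i$ for inactive cells.

Let $v<w$ be the rounds of cycles $\tau-1$ and $\tau$ in which $i$ is active. For $\tau=1$, take $v=0$ and $b_0=0$. Adding (9) and (10) along these rounds gives
$$\phi'(\tau,i)\le\sum_{v<u\le w}\Delta(x^{u-1}_i,\hat x^u_i)\le\sum_{v<u\le w}a_u(i)+\sum_{v\le u<w}b_u(i).\tag{11}$$
No charge appears in (11) for two different pairs $(\tau,i)$.

**Proof of (a).** By (11), $\phi'(\mathcal H)$ is at most the total charge in the boxes of $\mathcal H$ and their immediate predecessors in time. A pair of a block and a round that is not calm makes at most six such pairs irregular. The relevant pairs that are not calm lie in $\mathcal H^+$, and each has fault at least $K$. Hence
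$$\phi'(\mathcal H)\le\Big(1+\frac{6(2\rho+4)q}{K}\Big)\phi(\mathcal H^+).$$
Since $K=\rho^2$, this proves (a).

**Proof of (b) and (c).** Let $B$ lie in cycle $\tau$, and suppose $\phi(\{B\}^+)\le\rho<K$. All rounds of cycles $\tau-2,\tau-1,\tau$ are then regular for its block. Take a round $u$ in cycle $\tau-1$ or $\tau$. By (9) and (10), $\psi_{u-1}(i)$ is at most the charge of cell $i$ from its last active round through round $u-1$. That last active round is not earlier than cycle $\tau-2$. Summing over the block,
$$\Delta(x^{u-1},y^u)\le\sum_i\big[\psi_{u-1}(i)+a_u(i)\big]\le\rho .$$
So $\hat x^u=x^{u-1}$ by (8), and the first inequality in (11) gives (b).

If $\phi(\{B\}^+)=0$, then in addition $\psi$ vanishes at the end of $B$. The word $x^u$ has not changed at any cell since that cell was last active. The data cells therefore hold $x'_\tau$, which is (c). ∎

## Appendix B: Proof of Lemma 5

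We use the expander codes of Sipser and Spielman [23], with each symbol spread over its edges by a small code, in the spirit of [24].

Let $k=\lfloor2^{-20}\gamma N\rfloor$. Fix a power of two $g\ge8$ with $2^g>eN/k$ for all large $N$. Let $\Sigma$ be the space of polynomials of degree less than $g/8$ over $\mathbb F_g$. For each $j\in\mathbb F_g$, take a group of $2^{17}k$ *checks*. Join each of the $N$ positions to one uniformly random check in each group.

For a set of $s\le2k$ positions, each of its $gs$ edges hits a previously used check with conditional probability at most $s/(2^{17}k)$. The probability of more than $gs/8$ such repeats is at most
$$2^{gs}\Big(\frac s{2^{17}k}\Big)^{gs/8}\le\Big(\frac{2^{-g}s}{2k}\Big)^s.$$
There are at most $(eN/s)^s$ such sets, so the union bound is less than $\sum_{s\ge1}2^{-s}=1$. Fix a graph in which every set of $s\le2k$ positions has at least $7gs/8$ neighbors.

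On a word $y$, a check in group $j$ takes the value $\sum_iy_i(j)$, summed over its adjacent positions. Let $\mathcal C$ consist of the words on which all checks vanish. The check values fill $2^{20}k\le\gamma N$ symbols of $\Sigma$, so $|\mathcal C|\ge q^{(1-\gamma)N}$.

The decoder goes through all positions and all $a\in\Sigma$. It subtracts $a$ at that position whenever this lowers the number of nonzero checks. It repeats this pass $gk$ times.

Suppose the current word has $s$ errors, with $0<s\le2k$. At least $3gs/4$ checks see exactly one error. A nonzero element of $\Sigma$ has fewer than $g/8$ roots, so more than $5gs/8$ checks are nonzero. Also, some erroneous position is the only error seen by at least $3g/4$ of its checks. Correcting it clears more than $5g/8$ checks and makes at most $g/4$ others nonzero. So every pass that starts with such a word makes progress.

If there are initially fewer than $k$ errors, the number of nonzero checks starts below $gk$ and never increases. The number of errors changes by at most one per move, so it cannot reach $2k$. Hence the decoder ends at the codeword.

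To return the $i$th symbol, a call reads $y$ once and keeps only the check values and the current $i$th symbol. Each move involves a bounded number of these cells. The call thus uses $\gamma N+O(1)$ scratch cells and $O(N^2)$ gates. ∎
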